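# A Hazard Rate Proof that Linear Sufficient Reductions Characterize Normality in Overlapping Elliptical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $X\in\mathbb R^p$ be a predictor that is not independent of the response $Y$, and let $X|Y$ have an elliptically contoured density with center $\mu_Y$, fixed scale matrix $\Delta$ and generator $g_Y$. The main theorem of Bura and Forzani (2015) asserts that a linear sufficient reduction of dimension less than $p$ requires $X|Y$ to be normal with constant variance. We give a short, self-contained proof, together with an exception that the statement needs. We show that (a) such a reduction forces either normality with constant variance or *separation*, meaning that distinct conditional laws live on disjoint ellipsoids; (b) in both cases the usual linear reduction built from the centers is sufficient. Separation cannot occur when the conditional laws have unbounded support. The proof observes that the hazard rate of the generator gives a function that is radial about two points, and is therefore constant. It needs no moments, smoothness or positivity, and no earlier characterization of the normal law.

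## 1 Introduction

A statistic $T(X)$ is a *sufficient reduction* for the regression of $Y$ on $X\in\mathbb R^p$ if the law of $Y|X$ depends on $X$ only through $T(X)$. Equivalently, $X$ and $Y$ are conditionally independent given $T(X)$ (Cook 2007). Since Li (1991), such reductions have commonly been sought among linear functions of $X$ by studying $X|Y$. When $X|Y\sim N_p(\mu_Y,\Delta)$, the statistic $\alpha^T(X-\mu)$ is sufficient, where $\mu=E(\mu_Y)$ and the columns of $\alpha$ are a basis of $\Delta^{-1}\mathrm{span}(\mu_Y-\mu)$ (Cook and Forzani 2008).

Bura and Forzani (2015) replaced the normal by a general elliptically contoured density. Their Theorem 1 shows by factorization that $\alpha^T(X-\mu)$ together with one quadratic form is sufficient. Their main result, Theorem 2, concerns the case where $X$ and $Y$ are dependent and $\alpha$ has fewer than $p$ columns. It states that the linear part alone is sufficient if and only if $X|Y$ is normal with constant variance. Their proof, the only earlier one we know, works with conditional covariance matrices. It draws its essential step from Theorem 7 of Kelker (1970), which characterizes the normal among elliptical laws by its conditional covariances (see also Cambanis et al. 1981).

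The closest older result is due to Berk (1986), who characterized normality by sufficiency of the least squares estimator in a linear model with spherical errors. Kelker and Matthes (1970) and Bischoff et al. (1987) gave related characterizations for independent errors. In the present problem there may be only two centers, and the generator may change from one to the other. Atoui and Cohen (2026) recently studied the complementary question of when a single quadratic form is sufficient for two elliptical populations.

Our argument runs as follows. Take $\Delta=I_p$ and consider the hazard rate
$$\lambda_y(s)=g_y(s)\Big/\int_s^\infty g_y(t)\,dt .$$
If one coordinate of $X$ can be discarded, its conditional law given the other coordinates is free of $y$. That conditional law determines $\lambda_y(|x-\mu_y|^2)$. Hence one function of $x$ is radial about two different centers, and so it is constant. A constant hazard rate makes $g_y$ exponential, which is normality.

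The ingredients are classical. The tail integral of $g_y$ is, up to normalization, the cumulative generator used by Landsman and Valdez (2003) and Landsman and Nešlehová (2008). The characterization of the exponential by its hazard rate is standard, and the fact about two centers (Lemma 1) is folklore. What we add is their use in this problem, and the exact description of the case in which the original statement fails.

We begin with an example of that case. Section 2 sets up the model and, for completeness, proves the two-part reduction. The characterization is proved in Section 3, independently of that result. We conclude in Section 4.

### 1.1 Example: Two Disjoint Discs

Bura and Forzani allow the generator to vanish. In that generality their Theorem 2 is false as worded.

**Proposition 1** *Let $Y=\pm1$ with equal probabilities, and let $X|Y$ be uniform on the unit disc in $\mathbb R^2$ centered at $(2Y,0)^T$. Then $X|Y$ is elliptically contoured and not normal, $X$ and $Y$ are dependent, and $\alpha^T(X-\mu)=X_1$ is a sufficient reduction.*

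**Proof of Proposition 1:** Here $\Delta=I_2$, $g_Y=\pi^{-1}1_{[0,1)}$, $\mu=0$ and $\alpha=(1,0)^T$. Since $Y=\mathrm{sign}(X_1)$, the law of $Y|X$ is a nonconstant function of $X_1$. $\square$

The original proof concludes that a quadratic form in $\alpha^T(X-\mu_Y)$ is a function of $X$ alone, and then averages over $Y$ with $X$ held fixed. In the example $(X_1-2Y)^2=(|X_1|-2)^2$ almost surely, but the identity does not hold for all pairs $(x,y)$, so the averaging is not valid. Theorem 2 below shows that disjointness of this kind is the only obstruction.

## 2 The Elliptical Model and Its Two-Part Reduction

Throughout, $X|Y=y$ has density
$$f_y(x)=|\Delta|^{-1/2}g_y\big[(x-\mu_y)^T\Delta^{-1}(x-\mu_y)\big],\tag{1}$$
jointly measurable in $(x,y)$, with $\Delta$ positive definite and $g_y\ge0$. A constant factor can be moved between $\Delta$ and the generators, so normality with constant variance means $X|Y\sim N_p(\mu_Y,\sigma^2\Delta)$ for a constant $\sigma^2>0$. Statements about all values of $Y$ are understood to hold after a single null set has been discarded.

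Let $\mu+L$ be the smallest affine subspace that contains $\mu_Y$ almost surely. Let $d=\dim L$, and let the columns of the $p\times d$ matrix $\alpha$ be a basis of $\Delta^{-1}L$. When $E(\mu_Y)$ exists we take it as $\mu$, so that $L=\mathrm{span}(\mu_Y-\mu)$.

In the proofs we replace $X$ by $\Delta^{-1/2}(X-\mu)$, and so assume that $\Delta=I_p$ and $\mu=0$. Then $\alpha^TX$ and $PX$ determine each other, where $P$ is the orthogonal projection onto $L$.

We also use the easy half of the factorization criterion. If $f_y(x)=k(x)q_y(T(x))$ for almost every $x$, Bayes' formula makes the law of $Y|X=x$ proportional to $q_y(T(x))\Pr(Y\in dy)$. Thus $T$ is sufficient.

**Theorem 1 (Bura and Forzani)** *Under (1),*
$$T(X)=\big(\alpha^T(X-\mu),\ (X-\mu)^T\Delta^{-1}(X-\mu)\big)$$
*is a sufficient reduction. If $\Sigma=\mathrm{cov}(X)$ exists, replacing $\Delta$ by $\Sigma$ in $\alpha$ and in $T$ gives an equivalent statistic. For each $1\le d\le p$ there is a model (1) in which $T$ is minimal.*

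**Proof of Theorem 1:** As in the original proof, sufficiency follows from
$$|x-\mu_y|^2=|x|^2-2\mu_y^TPx+|\mu_y|^2 .$$
Next, $\Sigma=cI_p+\mathrm{cov}(\mu_Y)$ for some $c>0$, and the second term has range $L$. Hence $\Sigma^{-1}L=L$ and
$$x^T\Sigma^{-1}x=(Px)^T\Sigma^{-1}Px+(|x|^2-|Px|^2)/c,$$
which proves the equivalence.

For minimality, let $Y$ be uniform on $\{0,\pm e_1,\dots,\pm e_d\}$, where the $e_j$ are coordinate vectors. Take the $t$ densities $f_y(x)\propto(\nu+|x-y|^2)^{-(\nu+p)/2}$ with $\nu>2$. Every sufficient reduction determines the posterior odds almost surely, and hence the ratios
$$\frac{\nu+|x\mp e_j|^2}{\nu+|x|^2}=1+\frac{1\mp2x_j}{\nu+|x|^2},\qquad j=1,\dots,d.$$
Their sums determine $|x|^2$, and their differences then determine $x_1,\dots,x_d$. $\square$

## 3 Linear Reductions Force Normality or Separation

Let $r_y\in(0,\infty]$ be the smallest radius for which the open ellipsoid
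$$D_y=\{x:(x-\mu_y)^T\Delta^{-1}(x-\mu_y)<r_y^2\}$$
has probability one under $f_y$. We call the model *separated* if, for any two values $y,z$ of $Y$, either $f_y=f_z$ almost everywhere (a.e.) or $D_y\cap D_z=\emptyset$. Otherwise we call it *overlapping*.

If a separated model has some $D_y=\mathbb R^p$, all its conditional laws coincide. So when $X$ and $Y$ are dependent, the model is overlapping as soon as $X|Y$ has unbounded support with positive probability. This covers the normal, $t$ and contaminated normal families.

**Theorem 2** *Assume (1), and that $X$ and $Y$ are not independent.*

*(a) If $\eta^TX$ is a sufficient reduction for some matrix $\eta$ of rank less than $p$, then either $X|Y\sim N_p(\mu_Y,\sigma^2\Delta)$ for a constant $\sigma^2$, or the model is separated.*

*(b) In either of these two cases, $\alpha^T(X-\mu)$ is a sufficient reduction.*

*In particular, in an overlapping model with $d<p$, the reduction $\alpha^T(X-\mu)$ is sufficient if and only if $X|Y$ is normal with constant variance.*

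We need one elementary fact.

**Lemma 1** *Let $p\ge2$ and let $m\ne m'$ be points of $\mathbb R^p$. If a measurable function $H$ equals a function of $|x-m|$ a.e., and also equals a function of $|x-m'|$ a.e., then $H$ is constant a.e.*

**Proof of Lemma 1:** Take $m=0$. Call $t$ a period if $H(x+t)=H(x)$ for a.e. $x$. The periods form an additive group. It contains $2m'$, because $H(x+2m')=H(-x)=H(x)$ a.e. By rotational symmetry about $0$, it contains every vector of length $2|m'|$. Since $p\ge2$, every vector of length at most $4|m'|$ is a sum of two of these. Hence all vectors are periods. By Fubini's theorem there is an $x$ such that $H(x+t)=H(x)$ for a.e. $t$. $\square$

**Proof of Theorem 2:** (a) We have $p\ge2$, since otherwise $\eta=0$ and $X$ is independent of $Y$. Put
$$G_y(s)=\int_s^\infty g_y(t)\,dt .$$
In polar coordinates, $|X-\mu_y|^2$ given $Y=y$ has density proportional to $t^{p/2-1}g_y(t)$. So $G_y(s)$ is finite for $s>0$, and is positive exactly when $s<r_y^2$. On $(0,r_y^2)$ the function $\log G_y$ is locally absolutely continuous, and the hazard rate $\lambda_y=g_y/G_y$ equals $-(\log G_y)'$ a.e.

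*Step 1: Sufficiency makes the densities proportional along lines.* Rotate so that the last coordinate axis is orthogonal to the columns of $\eta$. Write $X=(U,V)$ and $\mu_y=(a_y,b_y)$ in $\mathbb R^{p-1}\times\mathbb R$. Since $\eta^TX$ is a function of $U$, the statistic $U$ is sufficient.

Let $K(u,dv)$ be the law of $V$ given $U=u$, and let $h_y(u)=\int f_y(u,v)\,dv$. Conditional independence of $V$ and $Y$ given $U$ says that, for every $y$ outside one null set,
$$f_y(u,v)\,dv=h_y(u)\,K(u,dv)\qquad\text{for a.e. }u .$$

Fix two such values $y,z$ with $D_y\cap D_z\neq\emptyset$. The set
$$W=\{u:|u-a_y|<r_y,\ |u-a_z|<r_z\}$$
is open and nonempty. On $W$, both $h_y$ and $h_z$ are positive by the definition of the radii, and they are finite a.e. Therefore, for a.e. $u\in W$,
$$f_y(u,v)=c(u)\,f_z(u,v)\quad\text{for a.e. }v,\qquad c(u)=h_y(u)/h_z(u)\in(0,\infty).\tag{2}$$
For a.e. such $u$, the law $K(u,\cdot)$ is symmetric about both $b_y$ and $b_z$. A probability law has at most one center of symmetry, since two would make it invariant under a nonzero shift. Thus $b_y=b_z$, and we shift $v$ so that both are $0$.

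*Step 2: The hazard rates agree.* For $x=(u,v)$, a change of variable gives
$$G_y(|x-\mu_y|^2)=\int_{|v|}^\infty 2w\,f_y(u,w)\,dw,$$
and likewise for $z$. So (2) implies, for a.e. $u\in W$ and all $v$,
$$G_y(|x-\mu_y|^2)=c(u)\,G_z(|x-\mu_z|^2).\tag{3}$$
The two sides are positive for the same values of $v$, which means that
$$r_y^2-|u-a_y|^2=r_z^2-|u-a_z|^2\qquad\text{for a.e. }u\in W.$$
Either both radii are infinite, or both are finite and comparing coefficients gives $a_y=a_z$ and $r_y=r_z$. In both cases $D_y=D_z$, and $W$ is the whole projection of this set. Dividing (2) by (3) cancels $c(u)$ and leaves
$$\lambda_y(|x-\mu_y|^2)=\lambda_z(|x-\mu_z|^2)\qquad\text{for a.e. }x\in D_y=D_z.\tag{4}$$

*Step 3: Two centers give normality.* If $\mu_y=\mu_z$, then (4) says that $(\log G_y)'=(\log G_z)'$ a.e. on $(0,r_y^2)$. Hence $G_y$ and $G_z$ are proportional, and so are $g_y$ and $g_z$ a.e. Both densities integrate to one, so $f_y=f_z$ a.e.

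If $\mu_y\ne\mu_z$, Step 2 shows that $D_y=D_z=\mathbb R^p$. By (4) and Lemma 1, $\lambda_y$ and $\lambda_z$ are a.e. equal to the same constant $\lambda$. Then $G_y(s)=C_ye^{-\lambda s}$ and $g_y(s)=\lambda C_ye^{-\lambda s}$ a.e., and likewise for $z$. Necessarily $\lambda>0$, so both laws are normal with variance $\sigma^2I_p$, where $\sigma^2=1/(2\lambda)$.

Now suppose that the model is not separated. Then some pair $y,z$ has different laws and intersecting ellipsoids. By the two cases above, $\mu_y\ne\mu_z$ and both laws are normal with a common variance $\sigma^2I_p$. For any other value $y'$, the set $D_{y'}$ meets $D_y=D_z=\mathbb R^p$, and $\mu_{y'}$ differs from at least one of $\mu_y,\mu_z$. The second case, applied to that pair, shows that $f_{y'}$ is the $N_p(\mu_{y'},\sigma^2I_p)$ density.

(b) In the normal case,
$$f_y(x)=(2\pi\sigma^2)^{-p/2}e^{-|x|^2/(2\sigma^2)}\cdot e^{(2\mu_y^TPx-|\mu_y|^2)/(2\sigma^2)},$$
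so $PX$ is sufficient by factorization.

In the separated case, the distinct conditional laws live on disjoint open balls, so there are at most countably many. Let $f^{(1)},f^{(2)},\dots$ be their densities, each taken to vanish outside its ball. Each ball has its center in $L$, so $P$ maps it into itself. Consequently
$$f_y(x)=\Big(\sum_j f^{(j)}(x)\Big)\,1_{D_y}(Px)\qquad\text{a.e.},$$
and again $PX$ is sufficient by factorization. $\square$

## 4 Discussion

The substance of the proof is the passage from (2) to (4). One integration and one division remove the unknown factor $c(u)$, and Lemma 1 finishes the argument. This replaces both the conditional covariance formula for elliptical laws and Kelker's theorem. Normality and equality of the variances come out together, because both are read from the single constant $\lambda$. Since the generator is integrated and never differentiated, it may be discontinuous, may vanish on intervals, and may be so heavy-tailed that $X$ has no mean.

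Theorem 2 establishes the statement of Bura and Forzani in every model where it is true. The remaining models are the separated ones with $X$ and $Y$ dependent and $d<p$. They have bounded conditional supports and so are not normal, and by part (b) each of them is a counterexample. In those models the linear reduction identifies without error which conditional law generated $X$. For overlapping models the original conclusion stands: unless $X|Y$ is normal with constant variance, every linear reduction of dimension less than $p$ loses information about $Y$.

## References

Atoui, M. A. and Cohen, A. (2026). When does the Mahalanobis distance determine posterior class probabilities? Characterization and decision equivalence. arXiv:2612.15605.

Berk, R. H. (1986). Sphericity and the normal law. *Annals of Probability* 14, 696–701.

Bischoff, W., Cremers, H. and Fieger, W. (1987). A characterization of the normal distribution by sufficiency of the least squares estimation. *Metrika* 34, 259–273.

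Bura, E. and Forzani, L. (2015). Sufficient reductions in regressions with elliptically contoured inverse predictors. *Journal of the American Statistical Association* 110, 420–434. (Statements and theorem numbers are cited from the manuscript version.)

Cambanis, S., Huang, S. and Simons, G. (1981). On the theory of elliptically contoured distributions. *Journal of Multivariate Analysis* 11, 368–385.

Cook, R. D. (2007). Fisher lecture: Dimension reduction in regression. *Statistical Science* 22, 1–26.

Cook, R. D. and Forzani, L. (2008). Principal fitted components for dimension reduction in regression. *Statistical Science* 23, 485–501.

Kelker, D. (1970). Distribution theory of spherical distributions and a location-scale parameter generalization. *Sankhyā A* 32, 419–430.

Kelker, D. and Matthes, T. K. (1970). A sufficient statistics characterization of the normal distribution. *Annals of Mathematical Statistics* 41, 1086–1090.

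Landsman, Z. and Nešlehová, J. (2008). Stein's lemma for elliptical random vectors. *Journal of Multivariate Analysis* 99, 912–927.

Landsman, Z. and Valdez, E. A. (2003). Tail conditional expectations for elliptical distributions. *North American Actuarial Journal* 7(4), 55–71.

Li, K.-C. (1991). Sliced inverse regression for dimension reduction. *Journal of the American Statistical Association* 86, 316–327.
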